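# On Finite Data-Aware Global Explanations of Message-Passing Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A data-aware global explanation describes a class of a Graph Neural Network (GNN) by subgraph patterns that the model recognizes, that occur in the data, and that are absent from the other classes. We determine when such an explanation exists and whether it stays bounded as the data grow. Consider any fixed-depth message-passing classifier on graphs with finitely many labels, with arbitrary weights, aggregation and pooling. For each class, we prove that either some dataset of two graphs has no exact explanation, or one finite set of patterns, not necessarily connected, describes the class exactly on all graphs. The second alternative holds precisely when the class is closed under supergraphs. The proof shows that labeled graphs are well-quasi-ordered by subgraph containment up to any fixed number of rounds of color refinement. The dichotomy also holds on every domain closed under subgraphs and color equivalence. It fails on the domain of connected graphs, for unbounded depth, and for induced patterns. Our results are qualitative and give no bound on the size of the finite set.

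## 1 INTRODUCTION

A trained GNN gives no account of its decisions. Instance-level explainers look for the part of one input that drives one prediction [20]. Model-level explainers look for a few patterns that describe a whole class [21]. Lv and Chen [11] identified three properties that such patterns should have: the model should recognize them, the data should contain them, and graphs of other classes should not. Their DAG-Explainer mines subgraphs from a dataset and optimizes a combination of these criteria.

Behind this optimization lies a question about the model itself. Does the GNN have an explanation with all three properties, and does that explanation keep working when new data arrive? Call an explanation *perfect* on a dataset if it has the three properties and covers every instance of the class. Three behaviors are conceivable.

**Case 1. Some dataset has no perfect explanation.** Suppose a network accepts a graph when most of its nodes are red. Adding blue nodes turns an accepted graph into a rejected one. Every pattern of the first graph occurs in the second, so none is discriminative.

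**Case 2. Every dataset has a perfect explanation, but its size is unbounded.** Suppose a classifier accepts the graphs that contain a cycle, as in the isAcyclic task of [11, 21]. Cycles explain it perfectly, but every new cycle length requires a new pattern.

**Case 3. One finite set of patterns serves all datasets.** Suppose a network accepts a graph when three of its nodes have degree at least two. A finite list of patterns describes this class. It includes the triangle and the forest of three two-edge paths.

Only in Case 3 can a finite explanation be a complete description of the model. We prove that, for fixed-depth message passing on the domain of all graphs, **Case 2 never occurs**.

For node classification without global readout, Wałęga and Cuenca Grau [17, 18] recently proved a finiteness theorem of this kind. There the prediction depends on one tree of bounded height, and such trees are well-quasi-ordered. Graph classification is harder for three reasons. First, pooling can compare exact counts across the whole graph, and graphs contain infinite antichains under subgraph containment. Second, some nodes of high degree cannot be duplicated, and setting them aside can expose further such nodes without end. Third, a copy of a neighborhood may have to attach to these nodes, which changes the neighborhood being copied.

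Our contributions are as follows. Throughout, labels come from fixed finite alphabets.

- We prove that graphs are well-quasi-ordered by subgraph containment up to $L$ rounds of color refinement, for every $L$ (Theorem 2.4). No assumption is made on degrees or sparsity.
- We deduce that every class of a fixed-depth message-passing classifier falls under Case 1 or Case 3, on any domain closed under subgraphs and color equivalence (Theorem 2.3). In Case 3, a perfect explanation of bounded size can be extracted without mining.
- We show that the dichotomy fails on connected graphs, for unbounded depth, and for induced patterns. On bounded-degree domains closed under subgraphs and disjoint unions, we extend it to every local architecture (Section 3).

## 2 FINITE GLOBAL EXPLAINABILITY OF GRAPH NEURAL NETWORKS

We first state the main results. Sections 2.3–2.6 prove them, and Section 2.7 draws two consequences.

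### 2.1 Preliminaries

Graphs are simple, undirected, and finite unless stated otherwise. Nodes and edges carry labels from fixed finite alphabets, and all maps preserve labels. We write $H\sqsubseteq G$ if $H$ is isomorphic to a subgraph of $G$, which need not be induced or connected.

Color refinement starts with $\chi_0(v)$, the label of $v$, and sets

$$\chi_{l+1}(v)=\big(\chi_l(v),\ \{\!\{(\mathrm{label}(vw),\chi_l(w)) : w\in N(v)\}\!\}\big).$$

Fix $L\ge1$. We write $G\equiv_L H$ if the two graphs have the same multiset of colors $\chi_L$. A classifier has **depth $L$** if it is constant on the classes of $\equiv_L$. Every $L$-layer message-passing GNN has depth $L$, whatever its weights, aggregation and pooling [12, 19]. Global readouts between layers are allowed, since they are functions of the color multiset. Degree features and the degree normalization of GCN raise the depth to $L+1$.

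The **unfolding** of a graph at $v$ is the rooted tree of non-backtracking walks from $v$ of length at most $L$. Each walk inherits the labels of its last node and last edge. Subtrees of a rooted tree contain its root. Embeddings of rooted trees are injective and preserve the root and the child relation.

We use one consequence of Higman's lemma [9]. Finite rooted trees of bounded depth over finite alphabets are well-quasi-ordered by embedding, and so are finite forests of such trees. In particular, every set of them has finitely many minimal members up to isomorphism.

**Lemma 2.1 (Switching).** *Let $uv$ and $u'v'$ be edges with the same label, where $\chi_{L-1}(u)=\chi_{L-1}(u')$ and $\chi_{L-1}(v)=\chi_{L-1}(v')$. Replace them by edges $uv'$ and $u'v$ with that label. If the result is simple, every node keeps its color $\chi_L$.*

*Proof.* Every node keeps its multiset of pairs (edge label, old color $\chi_{L-1}$ of the neighbor). The color $\chi_{L-1}$ determines all earlier colors, so induction on $l\le L$ shows that $\chi_l$ is unchanged. □

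### 2.2 Perfect Explanations and Main Results

Fix a classifier and a class $c$, and let $\mathcal P$ be the set of graphs assigned to $c$. One may instead take the graphs whose score for $c$ exceeds a threshold. By convention, the empty graph is not in $\mathcal P$.

Following [11], the *support* of a pattern $s$ in a dataset $\mathcal I$ is $\{G\in\mathcal I\cap\mathcal P: s\sqsubseteq G\}$. Its *denial* is $\{G\in\mathcal I\setminus\mathcal P: s\sqsubseteq G\}$.

**Definition 2.2.** A set $\mathcal E$ of patterns is a **perfect explanation** on $\mathcal I$ if:

1. every pattern in $\mathcal E$ belongs to $\mathcal P$;
2. the supports are nonempty and together cover $\mathcal I\cap\mathcal P$;
3. every denial is empty.

Datasets are finite subsets of a *domain* $\mathcal D$. Since the first condition feeds subgraphs of the data to the model, it is natural to let $\mathcal D$ be closed under subgraphs. Two domains closed under both subgraphs and $\equiv_L$ are the class of all graphs and the class of molecular graphs obeying upper bounds on valence.

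**Theorem 2.3 (Dichotomy).** *Let the classifier have depth $L$, and let $\mathcal D$ be closed under subgraphs and $\equiv_L$. Exactly one of the following holds.*

*(a) There are $H\sqsubseteq G$ in $\mathcal D$ with $H\in\mathcal P$ and $G\notin\mathcal P$. The dataset $\{H,G\}$ then has no perfect explanation.*

*(b) There is a finite set $\mathcal B\subseteq\mathcal P\cap\mathcal D$ such that, for every $G\in\mathcal D$,*

$$G\in\mathcal P\iff s\sqsubseteq G\ \text{ for some } s\in\mathcal B .$$

*On every dataset, the members of $\mathcal B$ that occur in it form a perfect explanation.*

The dichotomy follows from a statement about graphs alone. Let $\preceq_L$ be the transitive closure of the union of $\sqsubseteq$ and $\equiv_L$.

**Theorem 2.4.** *For every infinite sequence $G_1,G_2,\dots$ of graphs, there are an index $i$ and a graph $Y$ such that $G_i\preceq_L Y$ and $Y\sqsubseteq G_j$ for infinitely many $j$. In particular, $\preceq_L$ is a well-quasi-order.*

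*Proof of Theorem 2.3 from Theorem 2.4.* In (a), a pattern whose support contains $H$ has $G$ in its denial. Clearly (a) and (b) exclude each other.

Suppose that (a) fails, and let $\mathcal P'$ consist of $\mathcal P$ and all graphs outside $\mathcal D$. This class is closed under supergraphs and under $\equiv_L$, hence upward closed under $\preceq_L$. If it had infinitely many non-isomorphic $\sqsubseteq$-minimal members $G_j$, Theorem 2.4 would give a graph $Y\in\mathcal P'$ contained in infinitely many of them. By minimality they would all be isomorphic to $Y$, a contradiction. Let $\mathcal B$ be the set of minimal members that lie in $\mathcal D$. Since $\mathcal D$ is closed under subgraphs, (b) holds. □

**Idea of the proof of Theorem 2.4.** To cut an edge $uv$, add a copy of the unfolding at $u$ and switch $uv$ with its copy. Cutting every edge turns a graph into a forest of bounded depth, where Higman's lemma applies. However, the added trees must eventually be found inside a later graph $G_j$, and they may not be available there. We therefore let the copies share a finite set $K$ of nodes with the original. An ordering condition on $K$ will ensure that the copying terminates.

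### 2.3 Templates for Unfoldings

A *numbered tree* is a labeled rooted tree of depth at most $L$ in which every node has a number in $\{1,2,\dots\}\cup\{\infty\}$.

**Definition 2.5.** A **template** $\tau$ is a finite labeled rooted tree of depth at most $L$. Some leaves are **pins**, each carrying a finite number. Every non-root node is marked *single* or *repeated*.

For $M\in\{1,2,\dots\}\cup\{\omega\}$, the tree $\tau[M]$ is obtained by recursively replacing the branch at each repeated node by $M$ copies. For finite $M$, a numbered tree **$M$-contains** $\tau$ if $\tau[M]$ embeds in it so that pins go to nodes with the same number and all other nodes go to nodes with number greater than $M$.

A numbered tree $T$ **fits** $\tau$ if there is a map $f$ from a subtree $T_0$ of $T$ to $\tau$ that preserves the root, the child relation and the labels, and satisfies:

- **(F1)** If $f(t)$ is a pin, then $t$ has the number of that pin.
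- **(F2)** If $f(t)$ is not a pin, then $T_0$ contains all children of $t$, and the number of $t$ exceeds the number of every pin below $f(t)$.
- **(F3)** No two siblings are mapped to the same single node.

Subtrees of a fitting tree also fit. If $T$ is countable, (F3) lets us lift $f$ to an embedding of $T_0$ in $\tau[\omega]$.

**Lemma 2.6.** *Let $\mathcal S$ be a set of finite numbered trees with finite numbers. There is a finite set of templates such that every member of $\mathcal S$ fits one of them, and each of them is $M$-contained in some member of $\mathcal S$ for every $M$.*

The proof is in Section 6.1. The inequality in (F2) is the ordering condition mentioned above.

### 2.4 The Limit Graph and Its Reservoir

Fix the sequence of Theorem 2.4. If some isomorphism type occurs infinitely often, we are done. So assume that $|V(G_j)|\to\infty$.

Fix a nonprincipal ultrafilter on the indices, and say *almost all $j$* for a set in it. Let $\Gamma$ be a countable elementary substructure of the ultraproduct of the $G_j$, with nodes named $1,2,\dots$. Each node $y$ of $\Gamma$ has a representative in every $G_j$, which we also call $y$. By Łoś's theorem [4], a first-order statement about finitely many named nodes holds in $\Gamma$ if and only if it holds in $G_j$ for almost all $j$.

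Number each walk in $\Gamma$ by its last node. Apply Lemma 2.6 to the set of all finite subtrees of unfoldings of $\Gamma$, and fix the resulting templates. Choose $g\ge1$ at least as large as every pin number, and put $K=\{1,\dots,g\}$. We consider only those $j$ for which the representatives of $K$ are distinct and induce the same graph as in $\Gamma$. These are almost all $j$.

For each template $\tau$ whose root is not a pin, take countably many disjoint copies of $\tau[\omega]$. In each copy, delete every pin, and join its parent to the node of $K$ named by the pin, keeping the edge label. No parallel edges arise, because $\tau[2]$ embeds in an unfolding of $\Gamma$, where siblings have distinct numbers. We call the resulting trees **reservoir trees**.

Let $G_j^*$ be the infinite graph formed by $G_j$ and all reservoir trees. In graphs other than $\Gamma$ that contain $K$, we number a walk by its last node if that node is in $K$, and by $\infty$ otherwise.

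The next lemma says that a bounded part of the reservoir can be absorbed into $G_j$.

**Lemma 2.7.** *For every $b$ there is $b'$ such that the following holds for almost all $j$. If $W$ is a subgraph of $G_j^*$ with at most $b$ nodes and $K\subseteq V(W)$, then*

$$W\sqsubseteq W'\equiv_L W''\sqsubseteq G_j$$

*for some graphs $W',W''$ with at most $b'$ nodes. Moreover, every unfolding of $W$ embeds, with its numbers, in an unfolding of $G_j$.*

*Proof.* Fix a template $\tau$ whose root is not a pin. Let $F$ be $\tau[b]$ with its pins replaced by edges to $K$, and let $d$ be the number of nodes of $F$ outside $K$.

For each $M\ge\max(b,g)$, some unfolding of $\Gamma$ $M$-contains $\tau$. Taking last nodes of walks gives a homomorphism $\psi:F\to\Gamma$ that fixes $K$ and sends all other nodes above $M$. Since walks do not backtrack, $\psi$ is injective on the neighbors of each node outside $K$.

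As $M$ grows, we obtain infinitely many images of $F$ that are pairwise disjoint outside $K$. Infinitely many are isomorphic over $K$ to a single graph $J$. Hence almost every $G_j$ contains $b+bd$ copies of $J$ for each template, with all these copies pairwise disjoint outside $K$.

Build a graph $\widetilde J$ as follows. Replace each node $x$ of $J-K$ by a fiber of $d$ nodes containing $\psi^{-1}(x)$. For each edge of $J-K$, the edges of $F$ above it form a matching between two fibers. Extend this matching to a perfect matching. Finally, join every node in the fiber of $x$ to the neighbors of $x$ in $K$, with the labels from $J$. Then $\widetilde J$ contains $F$.

The graph $W$ consists of $W_0=W\cap G_j$ and parts of at most $b$ reservoir trees. Each part lies in a copy of the corresponding $F$. Form $W'$ by attaching to $W_0$ one copy of $\widetilde J$ for each part. Form $W''$ by attaching instead $d$ copies of $J$ for each part. At most $b$ of the available copies of $J$ meet $W_0-K$, so $W''$ can be chosen as a subgraph of $G_j$. Its size is bounded independently of $j$.

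Partition both graphs into the single nodes of $W_0$ and the fibers. In $W''$, a fiber consists of the $d$ copies of one node of $J$. Corresponding cells have equal sizes and labels. For each edge label, the number of neighbors that a node has in a given cell depends only on the two cells, and it is the same in $W'$ and $W''$. By induction on depth, nodes in corresponding cells have equal colors and isomorphic numbered unfoldings. Both assertions follow. □

**Lemma 2.8.** *For almost all $j$, every unfolding of $G_j^*$ fits one of the templates.*

*Proof.* Consider the finite trees with numbers in $K\cup\{\infty\}$ that fit no template. By Higman's lemma, they have finitely many minimal members under number-preserving embedding.

Suppose that a minimal member $S$ embeds in an unfolding of $G_j^*$ for almost all $j$. The embedding uses a bounded subgraph, so by Lemma 2.7, $S$ embeds in an unfolding of $G_j$ for almost all $j$. This is a first-order statement about $K$. Thus $S$ arises from a finite subtree of an unfolding of $\Gamma$ by changing all numbers above $g$ to $\infty$. That subtree fits a template, and the change preserves (F1)–(F3). This contradicts the choice of $S$.

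So for almost all $j$, every finite subtree of every unfolding of $G_j^*$ fits a template. A fit assigns to each tree node one of finitely many values, namely a template node or "absent". Each constraint involves at most two tree nodes. By compactness, the whole unfolding fits a template. □

### 2.5 Copying and Cutting

Fix $j$ as in Lemma 2.8. For each node $u$ of $G_j-K$, fix a fit of the unfolding of $G_j^*$ at $u$ to a template $\tau(u)$. Call a walk from $u$ **pinned** if the fit maps it to a pin, and **free** if the fit maps it to any other node. Then:

- **(P1)** The trivial walk is free. Every non-backtracking one-step extension of a free walk of length less than $L$ is free or pinned.
- **(P2)** A pinned walk ends at a node $y\in K$. Its proper prefixes are free, and all of its earlier nodes that lie in $K$ are larger than $y$.

Call the edges of $G_j-K$ *inner*, and fix an orientation $e=(u,v)$ of each.

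Let $Z$ be a finite subgraph of $G_j^*$ containing $K$. For each inner edge $e=(u,v)$ of $Z$, choose a separate reservoir tree of template $\tau(u)$, disjoint from $Z$. The fit gives an injection $\kappa_e$ from the free walks starting at $u$ into this tree. Extend $\kappa_e$ by sending each pinned walk to its last node. The images of the prefixes of a free or pinned walk then form a path in $G_j^*$.

Starting from $Z^0=Z$, obtain $Z^{n+1}$ from $Z^n$ by adding this path for every $e$ and every free or pinned walk from $u$ that lies in $Z^n$. Put $Z^+=\bigcup_n Z^n$. Each stage can give nodes of $K$ new neighbors, which creates new walks to copy. We show that the process nevertheless stops.

**Lemma 2.9.** *The graph $Z^+$ is finite. Its size is bounded by a function of $|V(Z)|$, $g$ and $L$.*

*Proof.* Let $T=V(Z^+)\setminus V(Z)$. These nodes form one rooted tree for each inner edge of $Z$, and all edges leaving these trees end in $K$. For $t=\kappa_e(\omega)\in T$, let $\pi(t)$ be the last node of $\omega$. The node $\pi(t)$ appears at an earlier stage than $t$.

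For $0\le y\le g$, let $X_y$ consist of:

- the nodes of $Z$ and the roots of the new trees;
- every $t\in T$ such that $t$ or one of its descendants is adjacent in $Z^+$ to a node of $K$ larger than $y$.

Put $X_{-1}=V(Z^+)$. Since $|X_g|\le |V(Z)|+|V(Z)|^2$, it suffices to prove that finiteness of $X_y$ implies

$$|X_{y-1}|\le (L^2+1)\,|X_y|^{2L+1}. \tag{1}$$

Fix $y$ and write $X=X_y$.

*Step 1: if $s\in X\cap T$, then $\pi(s)\in X$.* This is clear if $s$ is a root. Otherwise $s=\kappa_e(\omega)$, where $\omega$ is a prefix of a pinned walk $\omega^+$ in $Z^+$ that ends at a node larger than $y$. By (P2), all nodes of $K$ on $\omega^+$ are larger than $y$.

We may assume that $\pi(s)\in T$. The walk $\omega^+$ starts and ends outside $T$. Its maximal segment in $T$ containing this visit to $\pi(s)$ is therefore a tree path whose two ends are adjacent to nodes of $K$ larger than $y$. Every node of a tree path is an end or an ancestor of an end. Hence $\pi(s)\in X$.

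*Step 2: counting walks.* For $y\ge1$, a *$y$-walk* is a non-backtracking walk in $Z^+$ that ends at $y$ and has no earlier node in $\{1,\dots,y\}$. A *$0$-walk* is any non-backtracking walk in $Z^+$. For $s\in X$, let $w_h(s)$ be the number of $y$-walks of length $h$ from $s$. Put $w_h=\max_{s\in X}w_h(s)$, so that $w_0\le1$.

Let $h\ge1$. At most $|X|\,w_{h-1}$ of the walks from $s$ take their first step within $X$.

Consider a $y$-walk whose first step leaves $X$. Nodes of $Z-K$, and nodes of $K$ larger than $y$, have all their neighbors in $X$. So $s\in T$, and the step goes to a child of $s$. The branch at that child has no edge to a node of $K$ larger than $y$. As the walk cannot backtrack, it descends within this branch, except for its final step to $y$ when $y\ge1$.

The walk is therefore the copy of a unique non-backtracking walk of length $h$ from $\pi(s)$ in $Z^+$. When $y\ge1$, the latter is the end segment of a pinned walk, so it is a $y$-walk by (P2). Distinct walks from $s$ are copies of distinct walks. Thus

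$$w_h(s)\le |X|\,w_{h-1}+w_h(\pi(s))\qquad(s\in X\cap T),$$

and the last term is absent when $s\in V(Z)$.

By Step 1, the sequence $s,\pi(s),\pi^2(s),\dots$ stays in $X$. Its stages strictly decrease, so it reaches $Z$ within $|X|$ terms. Hence $w_h\le|X|^2w_{h-1}$, and $w_h\le|X|^{2h}$.

*Step 3.* Every node of $X_{y-1}\setminus X$ lies on a $y$-walk from a root, of length between $1$ and $L$. There are at most $L|X|^{2L+1}$ such walks, and each has at most $L$ nodes outside $X$. This proves (1). □

**Lemma 2.10.** *Let $e=(u,v)$ be an inner edge of $Z$, and let $\omega$ be a free or pinned walk from $u$ in $Z^+$. In $Z^+$, the node $\kappa_e(\omega)$ has the same color $\chi_l$ as the last node of $\omega$ for every $l\le L-|\omega|$.*

*Proof.* We use induction on $l$. The claim is immediate if $l=0$ or if $\omega$ is pinned.

Otherwise $\omega$ is free and $|\omega|<L$. By (P1) and the construction of $Z^+$, the edges at $\kappa_e(\omega)$ correspond bijectively, with labels, to the edges at the last node of $\omega$. The parent edge corresponds to the last edge of $\omega$, if there is one. The remaining edges correspond to the one-step extensions of $\omega$ in $Z^+$. In either case the corresponding neighbors come from a walk of length at most $|\omega|+1$, so their colors $\chi_{l-1}$ agree by induction. □

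For an inner edge $e=(u,v)$ of $Z$, let $u'$ and $v'$ be the images under $\kappa_e$ of the trivial walk and the walk $uv$. Both walks are free, since $u,v\notin K$. By Lemma 2.10, we may switch $uv$ with $u'v'$, and this creates no loop or parallel edge. Let $Z^{\mathrm{cut}}$ be the result of doing so for every inner edge of $Z$. Lemma 2.1 gives

$$Z\sqsubseteq Z^+\equiv_L Z^{\mathrm{cut}}. \tag{2}$$

### 2.6 Completing the Proof

*Proof of Theorem 2.4.* Apply the construction with $Z=G_j$, for each $j$ allowed by Lemma 2.8. In $G_j^{\mathrm{cut}}$, no inner edge remains. Each new tree has been split in two, with one part hanging from $u$ and the other from $v$. Thus $G_j^{\mathrm{cut}}-K$ is a forest of depth at most $L+1$, rooted at the nodes of $G_j-K$.

Add to each node label the list of its labeled edges to $K$. The alphabet remains finite. By Higman's lemma, these forests have finitely many minimal members, and one of them lies below almost all the forests. Since $K$ always induces the same graph, there is an index $i$ with

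$$G_i^{\mathrm{cut}}\sqsubseteq G_j^{\mathrm{cut}}\quad\text{for almost all } j .$$

For such a $j$, fix a copy $C$ of $G_i^{\mathrm{cut}}$ in $G_j^{\mathrm{cut}}$. We now repeat the construction with a bounded base graph. Let $Z\subseteq G_j^*$ be the union of:

- the subgraph of $G_j$ induced by $K\cup(V(C)\cap V(G_j))$;
- for each new node $\kappa_e(\omega)$ of $C$, the edge $e$, the walk $\omega$, and the pinned one-step extensions of $\omega$.

Then $|V(Z)|\le g+(L+4)|V(C)|$, independently of $j$. Construct $Z^+$ and $Z^{\mathrm{cut}}$ with the same fits and orientations, using reservoir trees disjoint from $Z$. Denote the new copy maps by $\kappa'_e$.

Fix the nodes of $C$ that lie in $G_j$, and send each $\kappa_e(\omega)$ to $\kappa'_e(\omega)$. This embeds $C$ in $Z^{\mathrm{cut}}$. Indeed, edges of $G_j$ meeting $K$ are never cut. The required tree edges and attachments to $K$ are present because their walks lie in $Z$. The required switched edges are present because the corresponding inner edges lie in $Z$.

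Together with (2), this gives

$$G_i\preceq_L G_i^{\mathrm{cut}}\sqsubseteq Z^{\mathrm{cut}}\equiv_L Z^+ .$$

By Lemma 2.9, $Z^+$ is a subgraph of $G_j^*$ whose size is bounded independently of $j$. By Lemma 2.7, for almost all $j$ we have $Z^+\preceq_L Y_j\sqsubseteq G_j$ with $Y_j$ of bounded size. Only finitely many isomorphism types are possible for $Y_j$, so one graph $Y$ serves for infinitely many $j$. □

### 2.7 Extracting the Explanation

Under alternative (b), patterns can be found by the shrinking procedure familiar from learning monotone formulas [1].

> **Algorithm 1.** For each $G\in\mathcal I\cap\mathcal P$:
> 1. Visit each edge once, and delete it if the resulting graph is still in $\mathcal P$.
> 2. Do the same for each isolated node.
> 3. Output the remaining graph, unless an isomorphic graph has already been output.

**Corollary 2.11.** *Suppose that alternative (b) of Theorem 2.3 holds. On every dataset, Algorithm 1 returns a perfect explanation using at most $\sum_{G\in\mathcal I}(1+|V(G)|+|E(G)|)$ calls to the classifier. The number and sizes of its patterns are bounded in terms of the classifier and the domain alone.*

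*Proof.* A deletion rejected once would also be rejected later, because $\mathcal P$ is closed under supergraphs within $\mathcal D$. Each output is therefore a minimal member of $\mathcal P\cap\mathcal D$, and so belongs to $\mathcal B$. □

A trained network may well fall under alternative (a). Even then, part of its class has a finite description.

**Corollary 2.12.** *For any classifier of depth $L$, let $\mathcal P^\circ$ consist of the graphs $G$ such that $G\preceq_L H$ implies $H\in\mathcal P$. There is a finite set of patterns in $\mathcal P$, with empty denial on every dataset, such that a graph contains one of them exactly when it lies in $\mathcal P^\circ$.*

*Proof.* The class $\mathcal P^\circ\subseteq\mathcal P$ is closed under supergraphs and $\equiv_L$. Apply Theorem 2.3 to it on the domain of all graphs. □

## 3 EVALUATION OF THE ASSUMPTIONS

We ask whether the dichotomy survives when we:

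1. restrict the domain to connected graphs;
2. let the depth grow with the input;
3. use induced patterns;
4. use architectures stronger than message passing.

### 3.1 Connected Data and Unbounded Depth

The classifier that tests $|E|\ge|V|$ has depth one. On connected graphs it tests for a cycle, so its class is closed under supergraphs within that domain. Every proper subgraph of the cycle $C_n$ is contained in the path on $n$ nodes, which is rejected. On a dataset containing both graphs, a perfect explanation must therefore include $C_n$ itself. This is Case 2.

On the domain of all graphs, a cycle exists exactly when there is a non-backtracking walk of length $|V|$. Message passing with $|V|$ rounds can test this. Hence Case 2 also occurs when the depth is unbounded.

### 3.2 Induced Patterns

**Proposition 3.1.** *There is a classifier of depth two whose class is closed under induced supergraphs and has infinitely many induced-minimal members.*

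*Proof.* Let $H_n$ have nodes $a_1,b_1,\dots,a_n,b_n$, in this order. Label each node by its letter, and additionally mark $a_1$ and $b_n$. Join every $a$-node to every $b$-node. The edge label records whether the $a$-end comes first and whether the ends are consecutive.

Let $\mathcal N$ consist of the graphs isomorphic to a proper induced subgraph of some $H_n$. The consecutive edges of $H_n$ form a path between its marked nodes, and deleting any node destroys this path. Thus each $H_n$ is a minimal non-member of $\mathcal N$. It remains to show that $\mathcal N$ is closed under $\equiv_2$.

In $G\in\mathcal N$, let $x$ precede $x'$, with $\chi_1(x)=\chi_1(x')$. They have the same letter and equally many earlier nodes of the opposite letter. So no node of the opposite letter lies between them in $G$. It follows that $x$ has no consecutive edge to a later node, and $x'$ has none to an earlier node. As their colors agree, neither has any consecutive edge.

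Consequently, the pairs between any two $\chi_1$-classes are either all non-adjacent or all joined by the same label. The colors $\chi_2$ record this information, so every graph equivalent to $G$ is isomorphic to $G$. Take the complement of $\mathcal N$ as the class. □

### 3.3 Stronger Architectures on Bounded-Degree Data

Call a classifier *$r$-local* if it depends only on the multiset of isomorphism types of rooted radius-$r$ balls. For a suitable $r$, this includes fixed-depth networks that receive counts of short rings as node features.

**Theorem 3.2.** *The dichotomy of Theorem 2.3 holds for every $r$-local classifier on every domain of bounded maximum degree that is closed under subgraphs and disjoint unions.*

The proof, in Section 6.1, is much simpler than that of Theorem 2.4, since neighborhoods have bounded size.

## 4 RELATED WORK

**Explainability of GNNs.** XGNN [21] generates patterns with high model scores, and DAG-Explainer [11] adds support and denial. We take our criteria from the latter. For networks that are monotone by construction, Tena Cucala et al. [16] extract equivalent Datalog programs. Kuusisto and Lutz [10] survey logical explanations of GNNs. Our hypothesis concerns only the predictions, so negative weights and arbitrary pooling are permitted.

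**Preservation theorems.** The closest work is that of Wałęga and Cuenca Grau [17, 18]. They characterize classes of pointed graphs that are invariant under bounded unravelling and preserved under embeddings, injective homomorphisms or homomorphisms. Their invariance assumption excludes global pooling. To our knowledge, Theorem 2.3 is the first such result for arbitrary fixed-depth graph-level message passing.

For first-order logic on finite structures, preservation under extensions fails [15], while preservation under homomorphisms holds [13]. Theorem 3.2 follows the approach of Atserias, Dawar and Grohe [3] for first-order logic on bounded-degree classes, and allows arbitrary dependence on exact counts. Proposition 3.1 adapts Tait's order-and-successor example [15]. The use of degrees to let a GNN recognize an order appears in [8].

**Well-quasi-orders and color refinement.** Chudnovsky and Seymour [5] proved Rao's conjecture, that graphs are well-quasi-ordered by induced containment up to equality of degree sequences. This implies the well-quasi-order assertion of Theorem 2.4 for unlabeled graphs and $L=1$. Our theorem covers every depth for ordinary subgraphs, and Proposition 3.1 shows that the induced analogue fails at depth two for labeled graphs. Ding [6] proved that graphs of bounded path length are well-quasi-ordered. Arvind et al. [2] classified the single patterns whose occurrence is determined by color refinement.

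Our templates resemble the ideal decompositions of Finkel and Goubault-Larrecq [7], with an added ordering condition on pins. The completion of $F$ to a cover in Lemma 2.7 is the standard construction of Stallings [14].

## 5 CONCLUSION

For fixed-depth message passing on graphs with finitely many labels, the only obstacle to a finite, exact, data-aware explanation is an accepted graph with a rejected supergraph. When no such pair exists, one finite set of patterns describes the class on all graphs, and the patterns needed for any dataset can be found by deleting edges and nodes.

Two questions remain open. Our proof gives no bound on the explanation in terms of the size of a concrete network. We also do not know for which stronger architectures the dichotomy holds when degrees are unbounded.

## 6 SUPPLEMENTARY MATERIAL

### 6.1 Proofs

**Proof of Lemma 2.6.** We first prove the following claim by induction on $h$.

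*Claim.* Let $(T_i)_{i\in I}$ be finite numbered trees of depth at most $h$ with finite numbers, and fix an ultrafilter on $I$. There is a template $\tau$ of depth at most $h$ such that almost all $T_i$ fit $\tau$ and, for every $M$, almost all $T_i$ $M$-contain $\tau$.

Almost all roots have the same label. If almost all also have the same number, take a single pin with that label and number. Otherwise, for every $M$, almost all roots have number greater than $M$. If $h=0$, take a single node that is not a pin.

Now let $h\ge1$. A *branch* is a pair $(i,t)$, where $t$ is a child of the root of $T_i$. A *branch template* is an edge label together with a template of depth at most $h-1$. A branch fits, or $M$-contains, a branch template if its edge label agrees and the tree below $t$ fits, or $M$-contains, the template.

Call a set of branches *thin* if, for some $n$, it contains at most $n$ branches of almost every $T_i$. Finite unions of thin sets are thin. Call a branch template $\sigma$ *plentiful* if, for every $M$, the set of branches that $M$-contain $\sigma$ is not thin.

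We show that there are plentiful $\sigma_1,\dots,\sigma_p$, possibly none, such that the branches fitting none of them form a thin set. Suppose otherwise. Then the following sets of branches have the finite intersection property:

- the complements of thin sets;
- for each plentiful $\sigma$, the set of branches that do not fit $\sigma$.

Extend them to an ultrafilter $\mathcal V$ on the branches. By induction, there is a branch template $\sigma$ that $\mathcal V$-almost all branches fit and, for every $M$, $\mathcal V$-almost all branches $M$-contain. No set in $\mathcal V$ is thin, so $\sigma$ is plentiful. But then $\mathcal V$-almost no branch fits $\sigma$, a contradiction.

Hence, for some fixed $n$, almost every $T_i$ has exactly $n$ leftover branches that fit none of $\sigma_1,\dots,\sigma_p$. Order these branches arbitrarily. For each $k\le n$, apply the induction hypothesis to the $k$-th leftover branches, obtaining $\sigma'_k$.

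Let $\tau$ have a root that is not a pin, with repeated branches $\sigma_1,\dots,\sigma_p$ and single branches $\sigma'_1,\dots,\sigma'_n$. Almost all root numbers exceed the finitely many pin numbers of $\tau$. Thus almost all $T_i$ fit $\tau$.

For a given $M$, almost every $T_i$ has more than $n+pM$ branches that $M$-contain $\sigma_k$, for each $k\le p$. We can therefore choose $M$ branches for each $\sigma_k$, all distinct and different from the leftover branches. It follows that almost all $T_i$ $M$-contain $\tau$. This proves the claim.

Call a template *good* if it is $M$-contained in some member of $\mathcal S$ for every $M$. If no finite set of good templates covered $\mathcal S$, the sets $\{T\in\mathcal S: T\text{ does not fit }\tau\}$, for good $\tau$, would extend to an ultrafilter on $\mathcal S$. The claim would then give a good template that almost all trees fit, a contradiction. □

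**Proof of Theorem 3.2.** Suppose that alternative (a) fails. It suffices to show that $\mathcal P\cap\mathcal D$ has finitely many minimal members.

Let $G$ be a graph, let $X\subseteq V(G)$, and let $A$ be the set of nodes within distance $2r$ of $X$. The graphs

$$G\sqcup G[A\setminus X]\qquad\text{and}\qquad G[A]\sqcup(G-X)$$

have the same multiset of rooted $r$-balls. To see this, consider a node $v$.

- If $v$ is within distance $r$ of $X$, its balls in $G$ and $G[A]$ agree. If also $v\notin X$, its balls in $G-X$ and $G[A\setminus X]$ agree.
- Otherwise, its balls in $G$ and $G-X$ agree. If also $v\in A$, its balls in $G[A]$ and $G[A\setminus X]$ agree.

Both graphs belong to $\mathcal D$ whenever $G$ does, and the first contains $G$. Therefore

$$G\in\mathcal P\cap\mathcal D\ \Longrightarrow\ G[A]\sqcup(G-X)\in\mathcal P\cap\mathcal D. \tag{3}$$

Suppose that $G_1,G_2,\dots$ are non-isomorphic minimal members of $\mathcal P\cap\mathcal D$. There are finitely many types of rooted $2r$-balls. Pass to a subsequence on which the number of nodes of each type is constant or tends to infinity. Let $X_j$ consist of the nodes of $G_j$ whose types have constant count, and let $A_j$ be its $2r$-neighborhood. The graphs $G_j[A_j]$ have bounded size, so we may assume that they are all isomorphic.

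Apply (3) to $G_1$ with $X=X_1$. Then apply it repeatedly with $X=\{v\}$ to remove each node $v$ from what remains of $G_1-X_1$. The result $Y\in\mathcal P\cap\mathcal D$ is the disjoint union of $G_1[A_1]$ and finitely many subgraphs of $2r$-balls whose counts tend to infinity.

Since degrees are bounded, for large $j$ the required balls can be found in $G_j$, pairwise disjoint and disjoint from $A_j$. Thus $Y$ is a proper subgraph of $G_j$ for large $j$, contradicting minimality. □
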